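# THE BREGMAN–POPOV PROJECTION METHOD WITH NONSMOOTH KERNELS: CONVERGENCE AND EXACT RESIDUAL EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibali proved that a Popov-type subgradient extragradient method with Bregman projections converges weakly for monotone Lipschitz variational inequalities in Hilbert spaces, provided the strongly convex kernel is differentiable with a weakly continuous gradient. We keep the method and remove differentiability. In a reflexive Banach space, it suffices that one solution is interior to the domain of the kernel and that the subdifferential has a weakly sequentially closed graph. Even without the last assumption, the fourth powers of the residuals are summable. If the kernel has a $\nu$-Hölder gradient on bounded sets, the exponent 4 improves to $\min\{4-2\nu,\,1+1/\nu\}$. The exponent 4 and the exponents for $0<\nu<1$ are exact, already under Gibali's hypotheses. We also treat boundary solutions under a calmness assumption. As a consequence, optimistic matrix multiplicative weights converge for almost every constant perturbation of a monotone Lipschitz mapping. All results use a constant step size below $\sigma/(2L)$, where $\sigma$ and $L$ are the strong convexity and Lipschitz constants.

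2020 *Mathematics Subject Classification.* 47J20, 65K15, 90C33.

*Key words and phrases.* Variational inequalities, Popov's method, nonsmooth Bregman distance, residual, worst-case rate.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $F:C\to X^*$. We study the variational inequality: find $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

Its solution set is written $\mathrm{Sol}(F,C)$.

Korpelevich's extragradient method [12] solves (1.1) with two projections and two values of $F$ per step. Popov [19] saved one value of $F$, and Censor, Gibali and Reich [3] replaced one projection by a projection onto a half-space. Malitsky and Semenov [14] combined the two savings. Gibali [5] carried their method over to the Bregman distance of a 1-strongly convex function $f$, which we call the kernel. His Theorem 3.7 gives weak convergence in a Hilbert space when (1.1) is solvable, $F$ is monotone and $L$-Lipschitz, and the step size is below $(\sqrt2-1)/L$. It requires $f$ to be finite and differentiable with a weakly sequentially continuous gradient, and it gives no rate.

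**Example 1.1.** That theorem excludes the kernel $\frac12\|x\|_2^2+\|x\|_1$ on $\mathbb R^n$, which is used to compute sparse solutions. It also excludes the Shannon and von Neumann entropies. The kernel $\frac12\|x\|_s^2$ on $L^s$, $1<s<2$, is differentiable, but its gradient is only $(s-1)$-Hölder on bounded sets.

The usual analysis shows that consecutive iterates are close, and then uses continuity of $\nabla f$ to deduce that the residual is small. We argue over many steps instead: the iterates cannot remain for long near a point with a large residual. For an $L$-Lipschitz mapping, a $\sigma$-strongly convex kernel and a step size below $\sigma/(2L)$, this yields three results on the same method.

1. **Convergence.** Suppose that $F$ is monotone, some solution lies in $\operatorname{int}\operatorname{dom}f$, and $\partial f$ has a weakly sequentially closed graph. Then the iterates converge weakly (Theorem 3.9). This contains [5, Theorem 3.7]. The assumption on the graph is automatic in finite dimensions.

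2. **Exact exponents.** If some Minty point (Definition 2.2) lies in $\operatorname{int}\operatorname{dom}f$, the residuals belong to $\ell^4$. Neither monotonicity nor smoothness of $f$ is needed. If $\nabla f$ is $\nu$-Hölder on bounded sets, they belong to $\ell^{p(\nu)}$ (Theorem 3.10), where

$$p(\nu)=\begin{cases}4-2\nu,&0\le\nu\le1/2,\\ 1+1/\nu,&1/2\le\nu\le1.\end{cases}\tag{1.2}$$

   For $0\le\nu<1$, no smaller exponent is valid, even for linear monotone mappings under the hypotheses of [5] (Theorem 4.2).

3. **Boundary solutions.** Suppose that $F$ is monotone, the solution is calm under constant perturbations of $F$, and $f$ is bounded on $C$ near it. Then the iterates converge in norm along a set of density one. Under an additional geometric condition, the whole sequence converges (Theorem 3.11). On products of spectraplexes, both calmness and the geometric condition hold for almost every perturbation (Corollary 3.12).

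Section 2 collects the tools. Section 3 states and analyses the algorithm, Section 4 constructs the worst-case examples, and Section 5 concludes.

### 1.1. Relation to previous work

The convergence theorems known to us for the iterates of Bregman extragradient methods assume a continuous or uniformly continuous gradient of the kernel; see, for example, [7, 9]. Dang and Lan [4] bound the best residual by $O(N^{-1/2})$ when $\nabla f$ is Lipschitz. This corresponds to $\nu=1$ in (1.2). For the Euclidean Popov method, the same order holds at the last iterate and is tight [2]. The one-step argument extends to Hölder gradients with the exponent $1+1/\nu$, which tends to infinity as $\nu\to0$. Our results show that this exponent is exact for $\nu\ge1/2$ and not for $\nu<1/2$.

Nonsmooth kernels appear in the work of Kiwiel [11] on minimization and of Lorenz, Schöpfer and Wenger [13] on feasibility problems. We use their device of updating a subgradient together with the iterate. Juditsky, Kwon and Moulines [10] allow such kernels in bounds for averaged iterates.

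For boundary solutions, classical results use paramonotonicity [21]. Orabona [18] recently proved convergence of optimistic multiplicative weights for smooth convex–concave problems on simplices, without such a hypothesis. Corollary 3.12 covers curved sets and arbitrary bounded kernels, but omits a null set of problems.

Our lower bounds concern the iteration of [5] only. Faster rates hold for the gap at averaged iterates [17] and for accelerated Euclidean methods [20].

Two further ideas are borrowed. The use of a maximal function is modelled on pointwise interpolation inequalities for derivatives [15]. Building a convex function from a prescribed orbit is the interpolation idea of [22].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $N_K$ for the normal cone of a convex set $K$.

**Definition 2.1.** A *kernel* with modulus $\sigma>0$ is a proper lower semicontinuous function $f:X\to(-\infty,+\infty]$ such that

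$$f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)-\tfrac\sigma2\alpha(1-\alpha)\|x-y\|^2$$

for all $x,y\in X$ and $\alpha\in(0,1)$. For $u\in\partial f(x)$, the *Bregman distance* is

$$D^u(w,x):=f(w)-f(x)-\langle u,w-x\rangle\ \ge\ \tfrac\sigma2\|w-x\|^2.\tag{2.1}$$

In particular, $\partial f$ is $\sigma$-strongly monotone. A kernel is continuous on the interior of its domain.

Let $K$ be a closed convex set that meets this interior, and let $a\in X^*$. Then $f-\langle a,\cdot\rangle$ has a unique minimizer $x$ on $K$. By the subdifferential sum rule, there is $u$ with

$$u\in\partial f(x),\qquad\langle a-u,w-x\rangle\le0\quad\text{for all }w\in K.\tag{2.2}$$

We write $(x,u)\in\Pi_K(a)$ for any such pair. If $f$ is differentiable, then $u=\nabla f(x)$, and $x$ is the usual Bregman projection of $(\nabla f)^{-1}(a)$ onto $K$.

**Definition 2.2.** A point $z\in C$ is a *Minty point* if $\langle F(y),y-z\rangle\ge0$ for all $y\in C$.

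For continuous $F$, every Minty point solves (1.1). The converse holds if $F$ is monotone, that is, if $\langle F(x)-F(y),x-y\rangle\ge0$ on $C$.

**Definition 2.3.** Let $F$ be $L$-Lipschitz. The *residual* of $y\in C$ is $r(y):=\|y-w\|$, where $w$ minimizes $\langle F(y),\cdot\rangle+\frac L2\|\cdot-y\|^2$ on $C$.

All minimizers give the same value of $r(y)$, and $r(y)=0$ exactly when $y$ solves (1.1). In a Hilbert space this is the natural residual $\|y-P_C(y-F(y)/L)\|$, where $P_C$ is the metric projection.

**Lemma 2.4.** *Let $y$, $w$ and $r=r(y)$ be as in Definition 2.3.*

*(a) If $y'\in C$ and $\|y'-y\|\le r/5$, then $\langle F(y'),y'-w\rangle\ge\frac{14}{25}Lr^2$.*

*(b) If $n\in N_C(y)$, then $Lr\le\|F(y)+n\|$.*

*Proof.* Optimality of $w$ gives $j\in X^*$ with $\|j\|=r$, $\langle j,y-w\rangle=r^2$, and $\langle F(y)-Lj,y'-w\rangle\ge0$ for all $y'\in C$. With $d=\|y'-y\|$, we obtain

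$$\langle F(y'),y'-w\rangle\ge L\langle j,y'-w\rangle-Ld(r+d)\ge L(r^2-2rd-d^2).$$

This proves (a). Taking $y'=y$ gives $Lr^2\le\langle F(y),y-w\rangle\le\langle F(y)+n,y-w\rangle$, which proves (b). □

We need two classical results.

**Lemma 2.5** (Hardy and Littlewood [6]). *For a nonnegative sequence $(t_k)_{k\ge1}$, put $t_k^*:=\sup_{n\ge1}\frac1n\sum_{j=k}^{k+n-1}t_j$. Then $\sum_k(t_k^*)^2\le4\sum_kt_k^2$.*

**Lemma 2.6** (Mignot [16]; see also [1]). *Let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ be monotone with nonempty values. For almost every $c$, the set $S(c)$ is a singleton $\{z\}$, and there is a matrix $B$ with*

$$\sup_{w\in S(c+\xi)}\|w-z-B\xi\|=o(\|\xi\|)\quad\text{as }\xi\to0.$$

## 3. The algorithm

Let $f$ be a kernel such that $C\cap\operatorname{int}\operatorname{dom}f\ne\emptyset$.

**Algorithm 3.1.** Choose $\lambda>0$, $y^{-1}\in C$, and a pair $x^0,u^0$ with $u^0\in\partial f(x^0)$. For $k\ge0$, compute

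$$\begin{aligned}
(y^k,v^k)&\in\Pi_C\big(u^k-\lambda F(y^{k-1})\big),\\
T_k&:=\{w\in X:\langle u^k-\lambda F(y^{k-1})-v^k,w-y^k\rangle\le0\},\\
(x^{k+1},u^{k+1})&\in\Pi_{T_k}\big(u^k-\lambda F(y^k)\big).
\end{aligned}\tag{3.1}$$

By (2.2) we have $C\subseteq T_k$, so the iteration is well defined. Our results hold for every admissible choice of the subgradients. For differentiable $f$, this is Algorithm 3.1 of [5], up to the indexing of the first step.

### 3.1. Convergence

The first two conditions below are in force throughout Section 3. The other two are used only where stated.

**Condition 3.2.** The mapping $F$ is Lipschitz continuous on $C$ with constant $L>0$.

**Condition 3.3.** The kernel $f$ has modulus $\sigma$, the set $C$ meets $\operatorname{int}\operatorname{dom}f$, and $0<\lambda<\sigma/(2L)$.

**Condition 3.4.** Some Minty point lies in $\operatorname{int}\operatorname{dom}f$.

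**Condition 3.5.** If $a_i\in\partial f(w_i)$, $w_i\rightharpoonup w$ and $a_i\rightharpoonup a$, then $a\in\partial f(w)$.

For monotone $F$ and finite $f$, Condition 3.4 says only that (1.1) is solvable. The solution may lie on the boundary of $C$.

Condition 3.5 holds for the kernels of [5] and for all kernels in finite dimensions. It also holds for $\frac12\|x\|^2+g(Ax)$, where $A$ is a compact linear operator between Hilbert spaces and $g$ is any finite continuous convex function.

We use the notation

$$h_k(w):=f(x^k)+\langle u^k,w-x^k\rangle,\qquad D_k(w):=f(w)-h_k(w),\qquad s_k:=\|y^k-y^{k-1}\|,$$

$$t_k:=s_{k-1}+\|x^k-y^k\|+\|y^k-x^{k+1}\|\qquad(k\ge1).$$

We also put $\theta:=\lambda L/\sigma$, $\beta:=\sigma\theta^2/2$ and $\gamma:=\sigma(\frac14-\theta^2)>0$.

**Lemma 3.6.** *For all $w\in C$ and $k,n\ge1$,*

$$\lambda\langle F(y^k),y^k-w\rangle+D_k(y^k)\le h_{k+1}(w)-h_k(w)+\beta s_k^2,\tag{3.2}$$

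$$\lambda\langle F(y^k),y^k-w\rangle+\gamma s_k^2\le h_{k+1}(w)-h_k(w)+\beta(s_{k-1}^2-s_k^2),\tag{3.3}$$

$$\lambda\sum_{j=k}^{k+n-1}\langle F(y^j),y^j-w\rangle\le\langle u^{k+n}-u^k,w-x^k\rangle+\beta s_{k-1}^2.\tag{3.4}$$

*Proof.* Let $k\ge0$ and $e=x^{k+1}-y^k$. The inequality (2.2) for $T_k$ and the inclusion $x^{k+1}\in T_k$ give

$$\langle u^{k+1}-u^k,w-x^{k+1}\rangle\ge\lambda\langle F(y^k),x^{k+1}-w\rangle,\qquad
\langle v^k-u^k,e\rangle\ge-\lambda\langle F(y^{k-1}),e\rangle.\tag{3.5}$$

By the definitions,

$$h_{k+1}(w)-h_k(w)=D_k(y^k)+D^{v^k}(x^{k+1},y^k)+\langle v^k-u^k,e\rangle+\langle u^{k+1}-u^k,w-x^{k+1}\rangle.$$

By (2.1) and (3.5), the right-hand side is at least

$$D_k(y^k)+\lambda\langle F(y^k),y^k-w\rangle+\tfrac\sigma2\|e\|^2-\lambda Ls_k\|e\|.$$

The last two terms sum to at least $-\beta s_k^2$. This proves (3.2).

Adding the inequalities (3.5) with $w=y^k$ gives

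$$\sigma\|e\|^2\le\langle u^{k+1}-v^k,e\rangle\le\lambda Ls_k\|e\|,$$

so $\|x^{k+1}-y^k\|\le\theta s_k$. For $k\ge1$ it follows that $s_k^2\le2\|y^k-x^k\|^2+2\theta^2s_{k-1}^2$. Hence $D_k(y^k)\ge\frac\sigma4s_k^2-\beta s_{k-1}^2$. Inserting this in (3.2) proves (3.3).

Finally, sum (3.3). Since $h_{k+n}(x^k)\le f(x^k)=h_k(x^k)$, we have $h_{k+n}(w)-h_k(w)\le\langle u^{k+n}-u^k,w-x^k\rangle$. This proves (3.4). □

**Remark 3.7.** Estimates of the type (3.3), and the range $\lambda<1/(2L)$, are standard for the Euclidean Popov method [8]. We do not claim the step-size range as a contribution.

We shall also use the following observation. If $f\le M$ on the closed ball with centre $w$ and radius $\varrho$, then $h_k\le M$ on that ball, and therefore

$$\varrho\|u^k\|\le M-f(w)+D_k(w).\tag{3.6}$$

**Lemma 3.8.** *Let $z\in\operatorname{dom}f$ be a Minty point. Then $D_k(z)$ converges, the sequences $(x^k)$ and $(y^k)$ are bounded, and*

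$$\sum_kt_k^2<\infty,\qquad\sum_kD_k(y^k)<\infty,\qquad\sum_k\langle F(y^k),y^k-z\rangle<\infty.$$

*If $z\in\operatorname{int}\operatorname{dom}f$, then $(u^k)$ is bounded as well.*

*Proof.* By (3.3), the nonnegative quantity $D_k(z)+\beta s_{k-1}^2$ decreases at step $k$ by at least $\gamma s_k^2+\lambda\langle F(y^k),y^k-z\rangle$. Both of these nonnegative terms are therefore summable, and $D_k(z)$ converges.

Summing (3.2) gives $\sum D_k(y^k)<\infty$. Together with (2.1) and $\|x^{k+1}-y^k\|\le\theta s_k$, this gives $\sum t_k^2<\infty$. The boundedness assertions follow from (2.1) and (3.6). □

We can now prove the convergence theorem.

**Theorem 3.9.** *Assume Conditions 3.2–3.4, and let $F$ be monotone. Then every weak cluster point of $(x^k)$ or $(y^k)$ solves (1.1). If Condition 3.5 also holds, both sequences converge weakly to the same solution.*

*Proof.* Since $t_k\to0$, the two sequences have the same weak cluster points. Let $y^{k_i}\rightharpoonup a$. Then $a\in C$, and $y^{k_i+j}\rightharpoonup a$ for each fixed $j$.

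Fix $w\in C$. By Lemma 3.8, the right-hand side of (3.4) is at most a constant $M_w$ independent of $k$ and $n$. Monotonicity gives

$$\lambda\sum_{j=0}^{n-1}\langle F(w),y^{k_i+j}-w\rangle\le M_w.$$

Letting $i\to\infty$, we get $\lambda n\langle F(w),a-w\rangle\le M_w$ for every $n$. Thus $\langle F(w),a-w\rangle\le0$. So $a$ is a Minty point, and hence a solution.

Now assume Condition 3.5, and let $a,b$ be weak cluster points of $(x^k)$. Along suitable corresponding subsequences, the bounded sequence $(u^k)$ converges weakly to some $u_a\in\partial f(a)$ and $u_b\in\partial f(b)$. In particular, $a,b\in\operatorname{dom}f$. By Lemma 3.8,

$$D_k(a)-D_k(b)=f(a)-f(b)-\langle u^k,a-b\rangle$$

converges. Hence $\langle u_a-u_b,a-b\rangle=0$, and strong monotonicity of $\partial f$ gives $a=b$. □

### 3.2. Residuals

**Theorem 3.10.** *Assume Conditions 3.2–3.4. Then*

$$\sum_kr(y^k)^4<\infty.$$

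*If, in addition, $f$ is finite and differentiable and $\nabla f$ is $\nu$-Hölder on bounded sets, $0<\nu\le1$, then*

$$\sum_kr(y^k)^{p(\nu)}<\infty.$$

*In particular, $r(y^k)\to0$, and $\min_{k\le N}r(y^k)$ is $o(N^{-1/4})$ and $o(N^{-1/p(\nu)})$, respectively.*

*Proof.* Put $\nu=0$ in the first case. We prove summability with the exponent $4-2\nu$ and, for $\nu>0$, with the exponent $1+1/\nu$. The smaller of the two is $p(\nu)$.

*Step 1: the exponent $4-2\nu$.* By Lemma 3.8, there is $K$ such that, for all $m,k$ and $d>0$,

$$\|x^m-x^k\|\le d\quad\Longrightarrow\quad\|u^m-u^k\|\le Kd^\nu.$$

Fix $k\ge1$ with $r:=r(y^k)>0$. Let $w$ be a minimizer associated with $y^k$ in Definition 2.3.

Suppose that an integer $n\ge1$ satisfies $nt_k^*\le r/5$. Then $s_{k-1}\le r/5$, and the polygonal path

$$x^k,\ y^k,\ x^{k+1},\ \dots,\ y^{k+n-1},\ x^{k+n}$$

has length at most $r/5$. Lemma 2.4(a) therefore applies to every term on the left of (3.4). Since $\|w-x^k\|\le6r/5$ and $\beta\le\lambda L/4$, we obtain

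$$\tfrac{14}{25}\,n\lambda Lr^2\le\tfrac65Kr^{1+\nu}+\tfrac1{100}\lambda Lr^2.$$

Consequently,

$$n\le\frac{11K}{5\lambda L}\,r^{\nu-1}.\tag{3.7}$$

In particular, $t_k^*>0$.

If $r\ge5t_k^*$, apply (3.7) to $n=\lfloor r/(5t_k^*)\rfloor\ge r/(10t_k^*)$. This gives $r^{2-\nu}\le22Kt_k^*/(\lambda L)$. Otherwise $r<5t_k^*\le5T$, where $T:=(\sum_jt_j^2)^{1/2}$. In both cases,

$$r(y^k)^{2-\nu}\le At_k^*,\qquad A:=\max\{22K/(\lambda L),\ 25T^{1-\nu}\}.$$

Lemma 2.5 now gives the dimension-free bound

$$\sum_{k\ge1}r(y^k)^{4-2\nu}\le4A^2T^2.\tag{3.8}$$

*Step 2: the exponent $1+1/\nu$.* Let $K$ be a Hölder constant of $\nabla f$ on a ball containing all points within distance 1 of the iterates. Put $d_k=\|v^k-u^k\|$, and choose a unit vector $e$ with $\langle v^k-u^k,e\rangle=d_k$. For $0\le\tau\le1$,

$$0\le D_k(y^k-\tau e)\le D_k(y^k)-\tau d_k+K\tau^{1+\nu}.$$

Since $d_k\le K\|y^k-x^k\|^\nu\to0$, we may take $\tau=(d_k/(2K))^{1/\nu}$ for large $k$. Then $\tau d_k/2\le D_k(y^k)$, so $\sum d_k^{1+1/\nu}<\infty$ by Lemma 3.8.

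By (2.2), $(u^k-v^k)/\lambda-F(y^{k-1})\in N_C(y^k)$. Lemma 2.4(b) thus gives $r(y^k)\le d_k/(\lambda L)+s_k$. Since $(s_k)\in\ell^2$ and $1+1/\nu\ge2$, the claim follows.

The bounds on the minimum follow by summing over $N/2\le k\le N$. □

For the kernel $\frac12\|x\|_s^2$ with $1<s<3/2$, the exponent is $6-2s$. The one-step argument gives only $s/(s-1)$.

### 3.3. Solutions on the boundary of the kernel's domain

Without Condition 3.4, the sequence $(u^k)$ may be unbounded. We then apply the maximal function to the partial sums of the iterates. Conditions 3.4 and 3.5 are not used in this subsection.

**Theorem 3.11.** *Assume Conditions 3.2 and 3.3, and let $F$ be monotone. Let $z\in\mathrm{Sol}(F,C)$, and let $f$ be bounded on a neighbourhood of $z$ in $C$. Assume the following calmness property: there is $\kappa$ such that, for all sufficiently small $\xi\in X^*$,*

$$\text{some }w_\xi\in\mathrm{Sol}(F-\xi,C)\text{ satisfies }\|w_\xi-z\|\le\kappa\|\xi\|.\tag{3.9}$$

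*(a) Then $\sum_{k\ge1}\|y^k-z\|^4/k<\infty$. In particular, $y^k\to z$ in norm along a set of indices of density one.*

*(b) Suppose also that for every $R\ge1$ there is $\kappa_R$ such that, for all $y\in C$ sufficiently near $z$,*

$$\operatorname{dist}\big(z+R(y-z),\,C\big)\le\kappa_R\langle F(z),y-z\rangle.\tag{3.10}$$

*Then the whole sequences $(x^k)$ and $(y^k)$ converge to $z$ in norm.*

*Proof.* Lemma 3.8 applies to $z$.

(a) Choose $\eta>0$ such that, for $\|\xi\|\le\eta$, (3.9) holds and $f(w_\xi)$ is uniformly bounded. By monotonicity,

$$\langle F(y^j),y^j-w_\xi\rangle\ge\langle F(w_\xi),y^j-w_\xi\rangle\ge\langle\xi,y^j-w_\xi\rangle\ge\langle\xi,y^j-z\rangle-\kappa\|\xi\|^2.$$

Put $S_N=\sum_{j=1}^N(y^j-z)$. Summing (3.3) and using $h_{N+1}\le f$ gives

$$\langle\xi,S_N\rangle\le\kappa N\|\xi\|^2+M,$$

with $M$ independent of $\xi$ and $N$. Taking the supremum over $\|\xi\|=\eta/\sqrt N$, we find $A$ with $\|S_N\|\le A\sqrt N$.

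For $1\le n\le k$, compare $y^k$ with the mean of $y^k,\dots,y^{k+n-1}$:

$$\|y^k-z\|\le\frac{\|S_{k+n-1}-S_{k-1}\|}n+nt_k^*\le\frac{3A\sqrt k}n+nt_k^*.$$

Put $\tau_k=t_k^*+k^{-3/2}$ and take $n=\lceil k^{1/4}\tau_k^{-1/2}\rceil\le k$. Then

$$\|y^k-z\|\le(3A+1)k^{1/4}\tau_k^{1/2}+\tau_k.$$

Since $(\tau_k)\in\ell^2$ by Lemma 2.5, the series in (a) converges. By Kronecker's lemma, the Cesàro means of $\|y^k-z\|^4$ tend to zero. This gives convergence along a set of density one.

(b) Put $\delta_k=\langle F(z),y^k-z\rangle$. Then $0\le\delta_k\le\langle F(y^k),y^k-z\rangle$, so $(\delta_k)$ is summable. Hence

$$\sum_k\frac1k\big(\|y^k-z\|^4+k\delta_k\big)<\infty.$$

There is therefore an infinite set $I$ of indices along which $y^k\to z$ and $k\delta_k\to0$.

Take $w\in C\cap\operatorname{int}\operatorname{dom}f$. Since $(y^k)$ and $(F(y^k))$ are bounded, (3.3) gives $D_k(w)=O(k)$. By (3.6), $\|u^k\|=O(k)$.

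Fix $R\ge1$. For large $k\in I$, choose $w^k\in C$ with $\|w^k-z-R(y^k-z)\|\le\kappa_R\delta_k$. Then $w^k\to z$ along $I$, so eventually

$$\langle u^k,w^k-z\rangle\le f(w^k)-f(z)+D_k(z)\le M',$$

where $M'$ does not depend on $R$. Since $\|u^k\|\delta_k\to0$ along $I$, we get $\limsup_{k\in I}\langle u^k,y^k-z\rangle\le M'/R$. As $R$ is arbitrary, this upper limit is at most zero.

Now use the identity

$$D_k(z)=D_k(y^k)+f(z)-f(y^k)+\langle u^k,y^k-z\rangle.$$

Lemma 3.8 and lower semicontinuity of $f$ show that $D_k(z)\to0$ along $I$. The whole sequence $D_k(z)$ converges, so its limit is zero. By (2.1), $x^k\to z$, and hence $y^k\to z$. □

A *spectraplex* is the set of positive semidefinite Hermitian matrices of a given size with trace one. We identify its affine hull with a vector space by a translation.

**Corollary 3.12.** *Let $X$ be finite-dimensional, $C$ compact, and $F$ monotone and Lipschitz. There is a Lebesgue null set $Z\subset X^*$, depending only on $F$ and $C$, such that the following holds for $c\notin Z$.*

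*The problem for $F-c$ has a unique solution $z$. For every kernel bounded on $C$ and step size satisfying Condition 3.3, Algorithm 3.1 applied to $F-c$ satisfies the conclusion of Theorem 3.11(a). If $C$ is a finite product of spectraplexes and $X$ is its affine hull, then $x^k\to z$ and $y^k\to z$.*

*Proof.* The map $c\mapsto\mathrm{Sol}(F-c,C)$ is monotone. Its values are nonempty because $C$ is compact. Lemma 2.6 gives uniqueness and (3.9) for almost every $c$.

It remains to verify (3.10), which does not depend on the choice of norm. We use the Frobenius inner product and treat one $n\times n$ spectraplex. In a product, the same computation applies to each factor.

If $z$ solves the problem for $F-c$, put $m=z-F(z)+c$. Then

$$z=P_Cm,\qquad c=F(P_Cm)+m-P_Cm.\tag{3.11}$$

Here $P_Cm=(m-\vartheta I)_+$ is the positive part of $m-\vartheta I$, with $\vartheta$ chosen to make its trace one.

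Let $m_1\ge\dots\ge m_n$ be the eigenvalues of $m$. If $\vartheta$ is one of them, then $\sum_{i\le j}(m_i-m_{j+1})=1$ for some $j<n$. The matrices satisfying such an equation form a closed set that meets each ray from $I/n$ finitely often, so this set is null. Its image under the Lipschitz map $m\mapsto c$ in (3.11) is also null, and we add it to $Z$.

For $c\notin Z$, write matrices in blocks according to $\operatorname{ran}z\oplus\ker z$. Modulo multiples of $I$, the matrix $F(z)-c$ equals $(\vartheta I-m)_+$. This matrix vanishes on $\operatorname{ran}z$ and is positive definite on $\ker z$. So there is $a>0$ with

$$\langle F(z)-c,y-z\rangle\ge a\operatorname{tr}y_{22}\quad\text{for all }y\in C.$$

Let $w=z+R(y-z)$, and let $2b$ be the smallest positive eigenvalue of $z$. For $y\in C$ near $z$,

$$w_{11}\succeq bI,\qquad w_{22}\succeq0,\qquad\|w_{12}\|^2=R^2\|y_{12}\|^2\le R^2\operatorname{tr}y_{22}.$$

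By the Schur complement criterion, $w+\varepsilon I\succeq0$ for $\varepsilon=R^2\operatorname{tr}(y_{22})/b$. Thus $(w+\varepsilon I)/(1+n\varepsilon)$ belongs to $C$ and lies within $O(\varepsilon)$ of $w$. This proves (3.10). □

For the von Neumann entropy $f(x)=\operatorname{tr}(x\log x)$, Algorithm 3.1 is the optimistic matrix multiplicative weights method.

## 4. Worst-case examples

In this section $X$ is a Hilbert space, $C=X$, $\sigma=L=1$, and $\lambda\in(0,1/2)$ is fixed. Then $r(y)=\|F(y)\|$. For differentiable $f$, Algorithm 3.1 reads

$$\nabla f(y^k)=v^k=u^k-\lambda F(y^{k-1}),\qquad u^{k+1}=u^k-\lambda F(y^k).\tag{4.1}$$

We prescribe an orbit first and fit a kernel to it afterwards. One component of the orbit oscillates without damping and keeps the residual large. The other is a slow spiral, which separates the iterates enough for convex interpolation.

**Lemma 4.1.** *Let $0<\nu<1$ and $p=p(\nu)$. There is $K\ge1$, depending only on $\nu$ and $\lambda$, with the following property. For each large integer $J$, put $\varepsilon=2^{-2J/(p-2)}$. Then there are a Euclidean space $E$, a monotone linear map $F$ on $E$ with $\|F\|\le1$, a differentiable convex function $g$ on $E$, and starting points such that:*

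*(a) $\nabla g$ is $\nu$-Hölder on $E$ with constant $K$, and $\nabla g(0)$, $x^0$, $y^{-1}$ have norm at most $K$;*

*(b) for $f=\frac12\|\cdot\|^2+g$, the iterates satisfy $\|F(y^k)\|\ge\varepsilon$ for $0\le k\le N$, where $N\ge\varepsilon^{-p}/(KJ^3)$.*

*Proof.* The positive constants $c_1,c_2,\dots$ depend only on $\nu$ and $\lambda$. Complex spaces carry the real inner product. Put $q=1+1/\nu$ and $\eta=2^{-J}\varepsilon=\varepsilon^{p/2}$.

*Step 1: the oscillation.* Define $U:\mathbb R\to\mathbb C^{2J}$ by

$$U(t)=\eta\Big(\sqrt8\cdot4^je^{it/2^j},\ 4^je^{-2it/2^j}\Big)_{j=1}^J.$$

This curve has period $2\pi2^J$. Let $\rho(t)\le\pi2^J$ be the distance from $t$ to the multiples of the period. Direct computation gives

$$\|U\|\le4\varepsilon2^J=4\varepsilon^{2-p/2}\le4,\qquad\|U'\|\le4\varepsilon,\qquad\|U''\|\le5\eta\sqrt J.$$

Let $\hat F$ be multiplication by $-i$, and put

$$\hat u^k=U(k),\qquad\hat y^k=-\frac i\lambda\big(U(k+1)-U(k)\big),\qquad\hat v^k=2U(k)-U(k-1).$$

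Then $\hat v^k=\hat u^k-\lambda\hat F\hat y^{k-1}$ and $\hat u^{k+1}=\hat u^k-\lambda\hat F\hat y^k$. The norm of $\hat y^k$ does not depend on $k$, and the coordinates with $j=J$ show that it is at least $\varepsilon$.

Set $\hat\xi^k=\hat v^k-\hat y^k$. With $\rho=\rho(k-l)$, periodicity gives

$$\|\hat y^k-\hat y^l\|\le c_1\eta\sqrt J\,\rho,\qquad\|\hat\xi^k-\hat\xi^l\|\le c_1\varepsilon\rho.\tag{4.2}$$

The identity $8\cos a-2\cos2a=6-16\sin^4(a/2)$ gives

$$\langle-iU'(s),U(t)\rangle=\text{const}-\Gamma(s-t),\qquad\Gamma(t):=16\eta^2\sum_{j=1}^J8^j\sin^4\frac t{2^{j+1}}.$$

If $\rho(t)\ge\pi$, choose $j$ with $\pi2^{j-1}\le\rho(t)\le\pi2^j$. The $j$th term of $\Gamma(t)$ is then at least $\eta^2\rho(t)^3/8$. Also, $|\sin(t/2^{j+1})|^3\le\rho(t)^2/4^{j+1}$ for every $j$. Hence, for all $t$,

$$\Gamma(t)\ge\eta^2\big(\rho(t)^3/8-4\big),\qquad|\Gamma'(t)|\le8\eta^2J\rho(t)^2.\tag{4.3}$$

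Since $\lambda\hat y^k=\int_0^1-iU'(k+\tau)\,d\tau$, we have

$$\lambda\langle\hat y^k,\hat v^k-\hat v^l\rangle=B(k-l)-B(0),\qquad B(n):=\int_0^1\big[2\Gamma(n+\tau)-\Gamma(n+1+\tau)\big]\,d\tau.$$

By (4.3), $|B(n)-\Gamma(n)|\le c_2\eta^2J(1+\rho(n))^2$. Moreover, $\langle\hat y^k,\hat y^k-\hat y^l\rangle=\frac12\|\hat y^k-\hat y^l\|^2$. Combining these facts with (4.2), (4.3) and Young's inequality, we obtain

$$\langle\hat y^k,\hat\xi^k-\hat\xi^l\rangle\ge\frac{\eta^2\rho^3}{8\lambda}-c_3\eta^2J(1+\rho)^2\ge c_4\eta^2(1+\rho)^3-c_5\eta^2J^3.$$

We next check that $(\varepsilon\rho)^q\le c_6\eta^2(1+\rho)^3$. If $\nu\ge1/2$, this holds because $q\le3$ and $\varepsilon^q=\eta^2$. If $\nu<1/2$, then $q>3$ and $2^J=\varepsilon^{\nu-1}$. In that case it follows from $\rho\le\pi2^J$ and

$$\varepsilon^q2^{J(q-3)}=\varepsilon^{4-2\nu}=\eta^2.$$

Using (4.2) again, we conclude that

$$\langle\hat y^k,\hat\xi^k-\hat\xi^l\rangle\ge c_7\|\hat\xi^k-\hat\xi^l\|^q-c_5\eta^2J^3.\tag{4.4}$$

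*Step 2: the spiral.* Define $\delta>0$ by $\delta^2=900c_5\eta^2J^3$, so that $\delta\to0$ as $J\to\infty$. Put

$$N=\lfloor\delta^{-2}\rfloor,\qquad\mu=e^{-\delta^2+i\delta},\qquad\phi=\frac{2(1-\mu)}{\lambda(2-\mu^{-1})}.$$

Taylor expansion gives $\lambda\phi=\delta^2-2i\delta+O(\delta^3)$. So for large $J$, multiplication by $\phi$ is monotone and has norm at most 1.

Let $1\le n\le N$. If $n\delta\le1$, then $|1-\mu^n|\ge e^{-1}\sin(n\delta)\ge\delta/(2e)$. Otherwise $|1-\mu^n|\ge1-e^{-\delta}\ge\delta/2$. Since $|\mu^l|\ge e^{-1}$ for $l\le N$, it follows that

$$|\mu^k-\mu^l|\ge\delta/15\qquad(0\le l<k\le N).\tag{4.5}$$

On $E=\mathbb C^{2J}\times\mathbb C$, take $F=\hat F\oplus\phi$ and

$$y^k=(\hat y^k,\mu^k),\qquad v^k=(\hat v^k,2\mu^k),\qquad u^k=\Big(\hat u^k,\frac{2\mu^k}{2-\mu^{-1}}\Big).$$

These sequences satisfy the two linear relations in (4.1). It remains to arrange that $\nabla f(y^k)=v^k$ for $0\le k\le N$.

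*Step 3: the kernel.* Put $\xi^k=v^k-y^k=(\hat\xi^k,\mu^k)$ and $G_k=\frac12|\mu^k|^2$. For distinct $k,l\in\{0,\dots,N\}$, (4.4) and (4.5) give

$$\begin{aligned}
G_l-G_k-\langle y^k,\xi^l-\xi^k\rangle&=\tfrac12|\mu^k-\mu^l|^2+\langle\hat y^k,\hat\xi^k-\hat\xi^l\rangle\\
&\ge\tfrac14|\mu^k-\mu^l|^2+c_7\|\hat\xi^k-\hat\xi^l\|^q\ \ge\ c_8\|\xi^k-\xi^l\|^q.
\end{aligned}\tag{4.6}$$

The last inequality uses $q\ge2$ and $|\mu^k-\mu^l|\le2$. Define

$$G(\xi)=\max_{0\le k\le N}\big\{G_k+\langle y^k,\xi-\xi^k\rangle+c_8\|\xi-\xi^k\|^q\big\}.$$

By (4.6), $G(\xi^k)=G_k$, and hence $y^k\in\partial G(\xi^k)$.

By Clarkson's inequality, each function in the maximum, and therefore $G$, satisfies

$$G\big(\tfrac{a+b}2\big)\le\tfrac12G(a)+\tfrac12G(b)-2^{-q}c_8\|a-b\|^q.$$

Consequently, $\langle x-x',a-b\rangle\ge2^{2-q}c_8\|a-b\|^q$ whenever $x\in\partial G(a)$ and $x'\in\partial G(b)$.

Since $G$ is supercoercive, its conjugate $g=G^*$ is finite. The last inequality shows that $g$ is differentiable and that $\nabla g$ is Hölder with exponent $1/(q-1)=\nu$. The Hölder constant does not depend on $J$.

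We have $\nabla f(y^k)=y^k+\xi^k=v^k$ for $0\le k\le N$. So Algorithm 3.1, started from $y^{-1}$ and $x^0=(\nabla f)^{-1}(u^0)$, produces $y^0,\dots,y^N$. Since $\|F(y^k)\|\ge\|\hat y^k\|\ge\varepsilon$, this proves (b).

Finally, $y^{-1}$, $y^0$, $\xi^0$ and $u^0$ are bounded independently of $J$. So is $\nabla g(0)$, by the Hölder estimate, and so is $x^0$, by strong convexity of $f$. This proves (a). □

**Theorem 4.2.** *Let $0\le\nu<1$ and $0<\lambda<1/2$. On $C=X=\ell^2$ there are*

- *a monotone linear map $F$ with $\|F\|\le1$;*
- *a finite, continuously differentiable kernel $f$ with modulus 1, whose gradient is weakly sequentially continuous and, if $\nu>0$, is $\nu$-Hölder on bounded sets;*
- *starting points for Algorithm 3.1*

*such that*

$$\limsup_{N\to\infty}\ N^a\min_{0\le k\le N}r(y^k)=\infty\qquad\text{for every }a>1/p(\nu).$$

*In particular, $\sum_kr(y^k)^s=\infty$ for $0<s<p(\nu)$.*

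*Proof.* For $n\ge1$, put $\nu_n=\nu$ if $\nu>0$, and $\nu_n=1/(n+1)$ if $\nu=0$. Let $K_n$ be the constant of Lemma 4.1 for $\nu_n$. Choose $\alpha_n\in(0,1]$ with $K_n\alpha_n^{1-\nu_n}\le2^{-n}$.

Apply the lemma with $J$ so large that the resulting data $E_n,F_n,g_n,\varepsilon_n,N_n$ satisfy

$$N_n\ge n,\qquad\alpha_n\varepsilon_nN_n^{1/p(\nu_n)+1/n}\ge n.\tag{4.7}$$

This is possible because $\varepsilon$ decreases exponentially in $J$.

Replace $g_n$ by $\alpha_n^2\big(g_n(\cdot/\alpha_n)-g_n(0)\big)$, and multiply the starting points by $\alpha_n$. The whole orbit is then multiplied by $\alpha_n$. The Hölder constant of $\nabla g_n$, the norm of $\nabla g_n(0)$, and the norms of the starting points are now at most $2^{-n}$.

On the Hilbert sum $X=\bigoplus_nE_n\cong\ell^2$, define

$$F=\bigoplus_nF_n,\qquad f(x)=\tfrac12\|x\|^2+\sum_ng_n(x_n).$$

Since $\|\nabla g_n(x_n)\|\le2^{-n}(2+\|x\|)$, the series and the series of gradients converge uniformly on bounded sets. Each $E_n$ is finite-dimensional, so $f$ has all the stated properties.

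The iteration (4.1) splits over the blocks. Hence $r(y^k)\ge\alpha_n\varepsilon_n$ for $0\le k\le N_n$. The first assertion follows from (4.7), because $p(\nu_n)\to p(\nu)$. If $\sum r(y^k)^s$ were finite for some $s<p(\nu)$, the minimum would be $O(N^{-1/s})$, which is a contradiction. □

## 5. Conclusions

Differentiability of the kernel can be removed from the convergence theorem of [5] without changing the method. Under the hypotheses of that theorem, the exact worst-case exponent for the best residual is $1/4$. For kernels with $\nu$-Hölder gradients, $0<\nu<1$, it is $1/p(\nu)$, with a change of regime at $\nu=1/2$.

These estimates concern summability and the best iterate; we claim no rate for the last iterate. For solutions on the boundary of the kernel's domain, our results need calmness, and convergence of the whole sequence also needs (3.10). We do not know whether the exceptional set in Corollary 3.12 is needed for convergence on spectraplexes.
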